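# Mean-Variance Robo-Advising over Long Horizons: a Sharp Threshold for the Loss of Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capponi, Ólafsson and Zariphopoulou describe the equilibrium portfolio of a mean-variance robo-advisor by a backward recursion. We extend the recursion to several assets and general information, and study it at long horizons. Risk aversion and the squared one-period Sharpe ratio $s$ are bounded above and away from zero. Suppose that the interest rate $r$ is positive and that preference shocks are independent of return shocks. If the upper bound on $s$ is below $4r(1+r)$, the allocation converges exponentially fast to an explicit short position that is the same for every client and every interaction schedule. This threshold is sharp. On both sides of it, discounted terminal wealth tends to zero exponentially fast in mean square. In non-degenerate complete markets with $r>0$, the same decay holds even if risk aversion depends arbitrarily on past returns. At $r=0$, regular interaction with the client is enough to cause it in the original model.

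## 1 Introduction

Robo-advisors manage savings over horizons during which a client's attitude to risk may change many times. Capponi, Ólafsson and Zariphopoulou [2019], henceforth COZ, model this by a multi-period mean-variance criterion whose risk-return coefficient is revised whenever the client is consulted. Their main result (Proposition 4.1) expresses the equilibrium allocation through a nonlinear backward recursion. The recursion can be evaluated for any fixed horizon. It does not show what the advice becomes as the horizon grows, or whether the advice continues to reflect the client's preferences.

We strengthen that result by answering these questions. Throughout, the interest rate $r\ge0$ is constant, and risk aversion and the one-period Sharpe ratio are bounded above and away from zero. No Markov, stationarity or mixing assumption is needed for the main estimates. We first show that the equilibrium exists and is unique for any number of assets and any adapted risk aversion.

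Our main theorem concerns $r>0$ and, as in COZ, preference shocks that are independent of return shocks. If the squared Sharpe ratio is bounded by a number below $4r(1+r)$, the equilibrium approaches the portfolio that minimizes the second moment of the one-period gross return. This portfolio is a short position in the Markowitz fund, and it contains no information about the client. When the Sharpe ratio is constant, we obtain the exact order of convergence and a bound, uniform in the horizon, on the effect of changing the risk profile.

The threshold cannot be improved. For every constant squared Sharpe ratio $s\ge4r(1+r)$, both the universal limit and the uniform stability fail for suitable deterministic risk profiles. If in addition $s\le1/20$ per period, the universal limit already fails for a client with constant risk aversion. For independent, identically distributed reports we identify the possible limits in closed form.

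We then turn to performance. For $r>0$, terminal wealth measured in units of the bank account tends to zero exponentially fast in mean square, on either side of the threshold. We prove this for independent preference shocks, and also for arbitrary return-dependent preferences in complete markets whose transition probabilities are bounded below. With independent shocks, the decay is controlled by the quadratic variation of logarithmic risk aversion, adjusted for interest. As a consequence, when $r=0$, regular interaction alone produces exponential decay in the COZ model with at least two risk levels. A client whose coefficient stays constant beats the bank account in expectation.

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results on the allocation, and Section 5 those on performance. Section 6 lists open questions. Appendix A contains the main estimates, and Appendices B and C contain the remaining proofs.

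## 2 Literature Review

The closest work is COZ and its published version, Capponi et al. [2022]. The latter treats one risky asset in a regime-switching market and lets risk aversion depend on past returns. It derives the finite-horizon equilibrium, including hedging terms. Our Theorem 4.1 is a modest extension of that formula, apart from the regime-dependent interest rate, which we do not cover. Our contribution lies in the results that follow it.

The game-theoretic approach and the recursion for a constant coefficient go back to Björk and Murgoci [2014] and Wu [2013], with the continuous-time version in Björk et al. [2014]. Czichowsky [2013] allows general filtrations when the coefficient applies to dollar wealth.

It is known that this criterion can behave badly. Bensoussan et al. [2014] discuss negative wealth and impose short-sale constraints. Bensoussan et al. [2019] give conditions under which the constrained equilibrium has a higher mean-variance value than the unconstrained one, and show that the bond can dominate both. Van Staden et al. [2021] compare the practical consequences of constant and wealth-dependent coefficients. Dai et al. [2021] use log-returns to obtain advice that agrees with conventional investment wisdom. To our knowledge, the threshold, the limit portfolio, and the mean-square decay under stochastic risk aversion are new.

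Classical turnpike theorems (see Guasoni et al. [2014]) give limits that retain a risk aversion parameter, whereas ours retains none. Recent work on evolving preferences (De Gennaro Aquino et al. [2025]) and on interactive elicitation (Wang and Wong [2026]) addresses different questions.

Two tools in our proofs are standard: the volatility bound of Hansen and Jagannathan [1991], and the weighted orthogonal projections of quadratic hedging (Schweizer [1995], Černý and Kallsen [2007]).

## 3 Model

### 3.1 Market Dynamics

Let $(\mathcal F_n)_{0\le n\le T}$ be the robo-advisor's filtration, and write $\mathbb E_n$ for conditional expectation given $\mathcal F_n$. The bank account has gross return $R=1+r\ge1$. There are $d$ risky assets. Their excess return $Z_{n+1}$ is square integrable and $\mathcal F_{n+1}$-measurable, with conditional mean $\mu_n$ and invertible conditional covariance $\Sigma_n$. We set
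$$M_n:=\Sigma_n+\mu_n\mu_n^\top,\qquad s_n:=\mu_n^\top\Sigma_n^{-1}\mu_n,$$
and assume $0<s_-\le s_n\le s_+$ for constants $s_\pm$.

A strategy specifies proportions of wealth $\pi_n\in\mathbb R^d$ as jointly measurable functions of the information $\mathcal F_n$ and the wealth history. It generates
$$G_{n+1}:=R+\pi_n^\top Z_{n+1},\qquad X_{n+1}=X_nG_{n+1},\qquad Y_n:=G_{n+1}\cdots G_T.$$
Thus $Y_n=X_T/X_n$ whenever $X_n\neq0$.

### 3.2 Investment Criterion

The risk-return coefficient $\Delta_n$ is adapted, with $0<\Delta_-\le\Delta_n\le\Delta_+$ for constants $\Delta_\pm$. We write $t_n:=1/\Delta_n$. The criterion is
$$J_n:=\mathbb E_n[Y_n]-1-\frac{\Delta_n}{2}\operatorname{Var}_n[Y_n],$$
with $J_n=-\infty$ where $\mathbb E_n[Y_n^2]=\infty$.

A strategy is an *equilibrium* if the following holds for every $n$ and every $\mathcal F_n$-measurable wealth history: no $\mathcal F_n$-measurable replacement of $\pi_n$, with the later rules unchanged, increases $J_n$ with positive probability.

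### 3.3 Dependence Between Client and Market

The long-horizon results use one of two conditions.

**(I) Independent shocks.** There is a filtration $\mathcal H_n\subset\mathcal F_n$ to which $\Delta_n$ and $s_n$ are adapted, such that $\mathbb E[U\mid\mathcal F_n,Z_{n+1}]=\mathbb E[U\mid\mathcal H_n]$ for every bounded $\mathcal H_{n+1}$-measurable $U$.

**(C) Complete market.** Given $\mathcal F_n$, the return $Z_{n+1}$ takes $d+1$ values, each with probability at least a constant $\rho>0$. These values are the vertices of a simplex with the origin in its interior.

Condition (I) allows risk aversion and market coefficients to depend on a common economic regime. Condition (C), which for $d=1$ is a binomial market, allows any dependence of risk aversion on past returns.

**Example 1 (the COZ model).** There is one risky asset with i.i.d. returns. The client reports a level $\gamma_n$ in a set of $K$ positive numbers, and a report $\gamma$ stays in force for $\phi(\gamma)$ periods. The next report is the level nearest to the position of a Gaussian random walk started at $\gamma$ and independent of returns. The coefficient is $\Delta_n=\gamma_n+\theta\delta_n$. Here $\theta\ge0$, and $\delta_n$ is the standard deviation of the unobserved current level, which is bounded and vanishes at reporting times. Condition (I) holds for every updating rule $\phi$ and every $\theta$.

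**Conventions.** We write $k:=T-n$ for the remaining horizon and $\|\cdot\|$ for the $L^\infty$ norm. Unless stated otherwise, positive constants $c,C$ depend only on $r,s_\pm,\Delta_\pm$ and, under (C), on $\rho$. They never depend on $n$ or $T$.

## 4 Equilibrium Portfolio Allocation

### 4.1 Finite Horizon

**Theorem 4.1.** *An equilibrium exists. It is unique up to null sets and does not depend on the wealth history. With $a_T=b_T=1$ and $Z=Z_{n+1}$, it is given by*
$$\pi_n^*=\Big(\mathbb E_n[b_{n+1}ZZ^\top]-\mathbb E_n[a_{n+1}Z]\,\mathbb E_n[a_{n+1}Z]^\top\Big)^{-1}\Big((t_n+R\,\mathbb E_n[a_{n+1}])\,\mathbb E_n[a_{n+1}Z]-R\,\mathbb E_n[b_{n+1}Z]\Big),$$
$$a_n=\mathbb E_n[a_{n+1}G_{n+1}]=\mathbb E_n[Y_n],\qquad b_n=\mathbb E_n[b_{n+1}G_{n+1}^2]=\mathbb E_n[Y_n^2].$$
*For fixed $T$, each $b_n$ is bounded above and away from zero.*

From now on all quantities refer to this equilibrium. Define
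$$A_n:=\mathbb E_n[a_{n+1}],\quad B_n:=\mathbb E_n[b_{n+1}],\quad u_n:=\frac{t_nA_n}{RB_n},\quad p_n:=\frac{A_n^2}{B_n},\quad y_n:=\frac{a_n}{b_n},\quad q_n:=\frac{a_n^2}{b_n}.$$

**Corollary 4.2.** *Under (I), these variables are positive and $\mathcal H_n$-measurable. With $s=s_n$,*
$$\pi_n^*=R\,(w_n-1)\,M_n^{-1}\mu_n,\qquad w_n:=\frac{(1+s)u_n+p_n}{1+s-sp_n}>0,\tag{4.1}$$
$$a_n=RA_n\frac{1+sw_n}{1+s},\qquad b_n=R^2B_n\frac{1+sw_n^2}{1+s}.\tag{4.2}$$

In Example 1 this is Proposition 4.1 of COZ. The client enters only through the scalar $w_n$. Since $M_n^{-1}\mu_n=\Sigma_n^{-1}\mu_n/(1+s_n)$, the position in the Markowitz fund is long if $w_n>1$ and short if $w_n<1$.

### 4.2 The Long-Horizon Limit

Let
$$\pi_n^\infty:=-RM_n^{-1}\mu_n,$$
which is the minimizer of $\mathbb E_n[G_{n+1}^2]$. Under (I) we have $\pi_n^*=(1-w_n)\pi_n^\infty$, so $w_n$ is the relative distance between the two portfolios.

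**Theorem 4.3.** *Assume (I) and $r>0$. There is a finite number $\Delta^*$, depending only on $r$ and $s_+$, with the following property. If*
$$s_+<4r(1+r)\qquad\text{or}\qquad\Delta_-\ge\Delta^*,\tag{4.3}$$
*then*
$$0<w_n\le C\big(R^{-k}+(1+s_-)^{-k}\big).$$
*If moreover $s_n\equiv s$, then*
$$c\,e_k\le w_n\le C\,e_k,\qquad e_k:=R^{-k}+(1+s)^{-k}.$$

The calibration of COZ has annual interest rate $0.04$, excess return $0.08$ and variance $0.04$. Scaling these linearly to the trading period gives $s=4r<4r(1+r)$. The theorem therefore applies to every set of risk levels, every updating rule and every $\theta$. This calibration is close to the threshold, and we make no claim about the size of $C$ there.

### 4.3 Sharpness of the Threshold

For $r>0$ and $s\ge4rR$, let
$$w_\pm=w_\pm(s):=\frac{1\pm\sqrt{1-4rR/s}}{2R}\in(0,1).$$
We also use the constant
$$\varepsilon:=\frac{s_-}{(R\Delta_++s_+)^2+s_+}.$$
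When $s_n\equiv s$ we take $s_\pm=s$. A *profile* is a deterministic sequence $(\Delta^{(k)})_{k\ge1}$ in a compact subinterval of $(0,\infty)$, used by setting $\Delta_n=\Delta^{(T-n)}$. For a profile and constant $s$, the variable $w_n$ is a number $w^{(k)}$ that depends only on $k$.

**Theorem 4.4.** *Assume (I), $r>0$ and $s_n\equiv s\ge4r(1+r)$.*

*(a) Some profile has $w^{(k)}=w_+$ for all large $k$. Moreover, there are pairs of profiles in one fixed compact interval, arbitrarily close in the supremum norm, with $\limsup_k|w^{(k)}-w'^{(k)}|\ge w_-$.*

*(b) Let $\underline w:=\dfrac{\Delta_-}{\Delta_+}\Big(w_+-\dfrac{1-\varepsilon}{R}\Big)$. If $\underline w\ge w_-$, then $w_n\ge\underline w$ for all $n$ and $T$, for every risk aversion process with values in $[\Delta_-,\Delta_+]$.*

*(c) Let $s\le1/20$ and $\Delta_n\equiv\Delta$. Then $w^{(k)}\to w_+$ for all sufficiently small $\Delta$, and $w^{(k)}\to0$ for all sufficiently large $\Delta$. If $s>4r(1+r)$, then $w^{(k)}\to w_-$ for some intermediate $\Delta$.*

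Part (b) applies to the interactive model of Example 1, with any updating rule, when $\sqrt{1-4rR/s}>s/(1+s)$ and the risk levels are sufficiently small and close together in ratio.

For independent reports, which include constant risk aversion, the allocation converges for every value of $s$.

**Proposition 4.5.** *Assume (I), $r>0$ and $s_n\equiv s$. Let each $t_n$ have the law of a fixed variable $t$, with $t_{n+1}$ independent of $\mathcal F_n$. Put $s':=s\,\mathbb E[t]^2/\mathbb E[t^2]$. There is a number $v$ such that*
$$\Big\|w_n-v\,\frac{\mathbb E[t]}{\mathbb E[t^2]}\,t_n\Big\|\to0\qquad\text{as }k\to\infty.$$
*If $s'<4r(1+r)$, then $v=0$. Otherwise $v\in\{0,w_-(s'),w_+(s')\}$.*

Dispersion in the reports thus lowers the effective Sharpe ratio, and can move a client below the threshold.

## 5 Performance of the Equilibrium Strategy

### 5.1 Decay of Discounted Wealth

We measure the variability of the risk profile, adjusted for interest, by
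$$V_{n,T}:=\sum_{j=n}^{T-2}\Big(\log\frac{R\Delta_j}{\Delta_{j+1}}\Big)^2.$$

**Theorem 5.1.**

*(a) Under (I), for every $r\ge0$,*
$$\mathbb E_n\big[(Y_n/R^k)^2\big]\le C\,\big(\mathbb E_n[e^{-cV_{n,T}}]\big)^{1/2}.$$

*(b) If $r>0$ and either (I) or (C) holds, then*
$$\mathbb E_n\big[(Y_n/R^k)^2\big]\le Ce^{-ck}.$$

Condition (4.3) is not needed here. In case (b), the probability of doing at least as well as the bank account is at most $Ce^{-ck}$.

**Corollary 5.2.** *Consider Example 1 with $r=0$.*

*(a) If $K\ge2$ and $\phi$ is finite valued, then $\mathbb E[Y_0^2]\le Ce^{-cT}$, with constants that depend on the model but not on $T$.*

*(b) If $\phi\equiv\infty$ and $\theta=0$, then $w_n>1$ for all $n$, and $\mathbb E[Y_0]>1$ for all $T$.*

**Remark 5.3.** Negative wealth is not the cause of the decay. Under (I), Lemma A.2 bounds $w_n$ by a constant $\bar w\ge1$ independent of $T$. If $|\mu_n^\top M_n^{-1}Z_{n+1}|<1/\bar w$ for all $n$, wealth remains positive.

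### 5.2 Sharpe Ratio and Sensitivity to the Risk Profile

**Proposition 5.4.** *Assume (I), $r>0$, $s_n\equiv s$ and (4.3).*

*(a) For all large $k$,*
$$\frac{\mathbb E_n[Y_n]-R^k}{\sqrt{\operatorname{Var}_n[Y_n]}}\le-c\,(1+s)^{k/2}.$$

*(b) Let $\Delta'$ be another $(\mathcal H_n)$-adapted process in $[\Delta_-,\Delta_+]$, with equilibrium multiplier $w'$. Then*
$$|w_n-w_n'|\le CR^{-k}|\Delta_n-\Delta_n'|+Ce_k\sum_{j=n+1}^{T-1}R^{-(T-j)}\,\mathbb E_n|\Delta_j-\Delta_j'|.$$

The Hansen–Jagannathan bound on the absolute $k$-period Sharpe ratio is $\sqrt{(1+s)^k-1}$. By (a), the equilibrium is within a constant factor of the worst possible Sharpe ratio.

Summing (b) over $n$ gives
$$\sum_{n<T}\mathbb E|w_n-w_n'|\le C\sum_{n<T}R^{-(T-n)}\,\mathbb E|\Delta_n-\Delta_n'|.$$
The total effect of misreported risk levels, or of the tilt $\theta\delta_n$, is therefore bounded independently of the horizon. By Theorem 4.4(a), such a bound cannot hold for all profiles when $s\ge4r(1+r)$.

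**Remark 5.5.** The regret analysis of COZ uses their Lemma A.2(e), which states that $\pi_n^*/\pi_{T-1}^*$ increases with a constant risk aversion $\gamma$. Below the threshold, Theorem 4.3 shows that this ratio tends to $-R\gamma/(1+s)$. That monotonicity therefore fails at long horizons.

## 6 Conclusions and Future Extensions

With independent shocks, a positive interest rate and a constant Sharpe ratio, every bounded risk profile leads to the limit $\pi^\infty$ if and only if $s<4r(1+r)$. Discounted wealth decays on both sides of this threshold. These results support the use of other criteria, such as that of Dai et al. [2021], for very long mandates.

Three questions remain open. Above the threshold, we prove convergence only for sufficiently risk-averse clients and for independent reports, and not for general Markov reports. We do not know whether the intermediate value of $\Delta$ in Theorem 4.4(c) is unique. Finally, Theorem 5.1 does not cover return-dependent risk aversion in incomplete markets.

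## A Technical Lemmas

This appendix uses Theorem 4.1 and Corollary 4.2, whose proofs do not depend on it.

**Lemma A.1.** *For $n<T$ we have $\max(p_n,q_n)\le\mathbb E_n[q_{n+1}]$ and $q_n\le1-\varepsilon$.*

**Proof.** By Cauchy–Schwarz,
$$\mathbb E_n[a_{n+1}G]^2\le\mathbb E_n[q_{n+1}]\,\mathbb E_n[b_{n+1}G^2].$$
Take $G=1$ and $G=G_{n+1}$ to get the first claim. At $n=T-1$ we have $\pi_n^*=t_n\Sigma_n^{-1}\mu_n$, so $1-q_n=s_n/((R\Delta_n+s_n)^2+s_n)\ge\varepsilon$. Backward induction gives the second claim. ∎

For the rest of this appendix we assume (I). For $w\ge0$ define
$$g(w):=\frac{1+sw}{1+sw^2},\qquad F(w):=wg(w)=1+\frac{w-1}{1+sw^2},$$
$$h(w):=\frac{(1+sw)^2}{(1+s)(1+sw^2)}=1-\frac{s(1-w)^2}{(1+s)(1+sw^2)},$$
where $s=s_n$ at date $n$. We use the following elementary facts.

- We have $g\ge1$ on $[0,1]$ and $g\le1$ on $[1,\infty)$.
- The function $F$ increases from $0$ to $1$ on $[0,1]$, and $1<F(w)<w$ for $w>1$.
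- The maximum of $g$ is $(1+\sqrt{1+s})/2$, which is less than $R$ exactly when $s<4rR$.
- If $s\ge4rR>0$, then $g(w)\ge R$ is equivalent to $Rsw^2-sw+r\le0$, that is, to $w\in[w_-,w_+]$.

Formula (4.1) can be rewritten as
$$w_n=u_n+p_n\frac{1+sw_n}{1+s},\qquad w_n-1=\frac{1+s}{1+s-sp_n}\,(u_n+p_n-1).\tag{A.1}$$
In particular, $u_n\le w_n\le(1+s)u_n+p_n$. Combining (A.1) with (4.2) gives
$$y_n=\frac{A_n}{B_n}\,\frac{g(w_n)}{R},\qquad q_n=p_nh(w_n),\qquad t_ny_n+q_n=F(w_n).\tag{A.2}$$
Finally, $A_n/B_n=\mathbb E_n[b_{n+1}y_{n+1}]/\mathbb E_n[b_{n+1}]$ inherits every deterministic upper or lower bound on $y_{n+1}$.

**Lemma A.2.** *For all $n<T$,*
$$R^{-k}\min(1,\varepsilon\Delta_-)\le y_n\le\max(1,\Delta_+),\qquad w_n\le\bar w:=1+(1+s_+)\frac{\max(1,\Delta_+)}{\Delta_-}.$$

**Proof.** We use (A.2) and backward induction from $y_T=1$. If $w_n\le1$, then $y_n\ge A_n/(RB_n)$ and $t_ny_n\le F(w_n)\le1$. If $w_n>1$, then $y_n\le A_n/B_n$ and $t_ny_n>1-q_n\ge\varepsilon$. Both bounds on $y_n$ follow in each case. The bound on $w_n$ follows from $w_n\le(1+s)u_n+1$. ∎

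The next lemma is the key estimate. It shows that each change in interest-adjusted risk aversion forces a loss in the ratio $q$.

**Lemma A.3.** *We have $q_n^2\le\mathbb E_n[e^{-cV_{n,T}}]$. If $r>0$, then $\max(p_n,q_n)\le Ce^{-ck}$.*

**Proof.** Let $\psi(x):=\min(x^2,1)$. Then $\psi(x_1+\dots+x_m)\le m\sum_i\psi(x_i)$, and for $x>0$,
$$\psi(\log x)\le4(x-1)^2,\qquad\log x\ge1-\frac1x+\frac13\psi(\log x).\tag{A.3}$$
The first inequality follows from $|\log x|\le2|x-1|$ for $x\ge1/2$, and is trivial for $x<1/2$. The second is the inequality $e^{-z}-1+z\ge\psi(z)/3$.

*Step 1: a one-period loss.* Fix $j<T$ and put
$$\alpha:=\frac{a_{j+1}}{A_j},\qquad\beta:=\frac{b_{j+1}}{B_j},\qquad L_j:=\psi(\log\alpha)+\psi\big(\log(\alpha/\beta)\big).$$
By $e^x\ge1+x$ and (A.3),
$$\frac{\alpha^4}{\beta^2}e^{-L_j/3}\ge\alpha\Big(1+\log\alpha+2\log\frac\alpha\beta-\frac{L_j}3\Big)\ge4\alpha-2\beta-1.$$
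The right side has conditional mean one, and $\alpha^2/\beta=q_{j+1}/p_j$. Hence $p_j^2\le\mathbb E_j[q_{j+1}^2e^{-L_j/3}]$. Since $w_j\le\bar w$, we also have $h(w_j)^2\le e^{-c(w_j-1)^2}$. Using $q_j=p_jh(w_j)$ and iterating up to $q_T=1$, we obtain
$$q_n^2\le\mathbb E_n\exp\Big(-c\sum_{j=n}^{T-1}\big[(w_j-1)^2+L_j\big]\Big).\tag{A.4}$$

*Step 2: the loss dominates the change in preferences.* Let $j\le T-2$, so that $p_j,q_{j+1}\le1-\varepsilon$. Put
$$\chi^-:=\frac{u_j}{1-p_j},\qquad\chi^+:=\frac{t_{j+1}y_{j+1}}{1-q_{j+1}}.$$
Substituting the definitions gives the pathwise identity
$$\frac{R\Delta_j}{\Delta_{j+1}}=\frac{\chi^+}{\chi^-}\cdot\frac\beta\alpha\cdot\frac{1-q_{j+1}}{1-p_j}.\tag{A.5}$$
By (A.1), $|\chi^--1|\le|w_j-1|/\varepsilon$. By (A.2) and $|F(w)-1|\le|w-1|$, we have $|\chi^+-1|\le|w_{j+1}-1|/\varepsilon$. The map $z\mapsto\log(1-e^z)$ is $1/\varepsilon$-Lipschitz where $e^z\le1-\varepsilon$, so
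$$\Big|\log\frac{1-q_{j+1}}{1-p_j}\Big|\le\frac1\varepsilon\Big|\log\alpha+\log\frac\alpha\beta\Big|.$$
Taking logarithms in (A.5) and applying $\psi$ now yields
$$\psi\Big(\log\frac{R\Delta_j}{\Delta_{j+1}}\Big)\le C\big[(w_j-1)^2+(w_{j+1}-1)^2+L_j\big].$$
The argument of $\psi$ on the left is bounded, so $\psi$ can be replaced by the square after enlarging $C$. Summing over $j$ and using (A.4) proves the first claim.

*Step 3: positive interest.* Apply $x^2\ge2x\log R-(\log R)^2$ to each term of $V_{n,T}$. The sum telescopes to
$$V_{n,T}\ge(k-1)(\log R)^2-2\log R\,\log(\Delta_+/\Delta_-).$$
This gives the bound on $q_n$, and Lemma A.1 gives the bound on $p_n$. ∎

## B Proofs of Results in Section 4

**Proof of Theorem 4.1.** Let $D_{j+1}:=1-\mu_j^\top\Sigma_j^{-1}(Z_{j+1}-\mu_j)$. Then
$$\mathbb E_j[D_{j+1}]=1,\qquad\mathbb E_j[D_{j+1}Z_{j+1}]=0,\qquad\mathbb E_j[D_{j+1}^2]=1+s_j.\tag{B.1}$$
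The product $D_{n,T}:=D_{n+1}\cdots D_T$ therefore has conditional mean one and conditional second moment at most $N:=(1+s_+)^T$.

We argue by backward induction. Suppose that the equilibrium conditions after date $n$ hold exactly when the strategy agrees with $\pi^*$ at those dates, for all wealth histories. Suppose also that $b_{n+1}$ is bounded and that $\mathbb E_{n+1}[D_{n+1,T}Y_{n+1}]=R^{k-1}$. By Cauchy–Schwarz, $b_{n+1}\ge1/N$.

A choice $\pi$ at date $n$ gives $Y_n=RY_{n+1}+\xi$, where $\xi:=(\pi^\top Z_{n+1})Y_{n+1}$ and $Y_{n+1}$ does not depend on $\pi$. By (B.1), $\mathbb E_n[D_{n,T}\xi]=0$ and $\mathbb E_n[D_{n,T}Y_n]=R^k$. Hence
$$\mathbb E_n[\xi]^2=\operatorname{Cov}_n(D_{n,T},\xi)^2\le(N-1)\operatorname{Var}_n[\xi],$$
and so
$$\operatorname{Var}_n[\xi]\ge\frac{\mathbb E_n[\xi^2]}N\ge\frac{\pi^\top M_n\pi}{N^2}.$$
Thus $J_n$ is a strictly concave quadratic function of $\pi$, with coefficients that do not involve the wealth history. Its unique maximizer is characterized by
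$$\mathbb E_n[b_{n+1}G_{n+1}Z_{n+1}]=\big(t_n+\mathbb E_n[a_{n+1}G_{n+1}]\big)\,\mathbb E_n[a_{n+1}Z_{n+1}].\tag{B.2}$$
Solving this linear equation gives the stated formula.

Comparing the maximizer with $\pi=0$ gives
$$\operatorname{Var}_n[\xi]\le2t_n\mathbb E_n[\xi]-2R\operatorname{Cov}_n(Y_{n+1},\xi).$$
It follows that $\operatorname{Var}_n[\xi]^{1/2}\le2\sqrt N/\Delta_-+2R\|b_{n+1}\|^{1/2}$. Therefore $\mathbb E_n[\xi^2]$ and $b_n$ are bounded, which completes the induction. ∎

**Proof of Corollary 4.2.** Suppose that $a_{n+1},b_{n+1}$ are positive and $\mathcal H_{n+1}$-measurable. By (I), $A_n$ and $B_n$ are $\mathcal H_n$-measurable, and (B.2) becomes
$$B_n\mathbb E_n[G_{n+1}Z_{n+1}]=(t_n+A_n\mathbb E_n[G_{n+1}])A_n\mu_n.$$
We have $\mu_n^\top M_n^{-1}\mu_n=s/(1+s)$. For $\pi=R(w-1)M_n^{-1}\mu_n$ this gives
$$\mathbb E_n[G_{n+1}Z_{n+1}]=Rw\mu_n,\qquad\mathbb E_n[G_{n+1}]=R\frac{1+sw}{1+s},\qquad\mathbb E_n[G_{n+1}^2]=R^2\frac{1+sw^2}{1+s}.$$
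So (B.2) holds if $w=u_n+p_n(1+sw)/(1+s)$. Since $0<p_n\le1$, this equation has the positive solution (4.1). Formula (4.2) follows and continues the induction. ∎

**Proof of Theorem 4.3.** Put $\bar g:=(1+\sqrt{1+s_+})/2$. We first show that $y_n\le Ce^{-ck}$ under either condition in (4.3).

*Step 1: the case $s_+<4rR$.* Here $\bar g<R$, and (A.2) gives $y_n\le(\bar g/R)^k$.

*Step 2: the case of large risk aversion.* Let $m(w):=R(1+sw)/(1+s)\ge1/(1+s_+)$. If $m(w)<1$, then $s(1-w)>r$, and hence
$$h(w)\le1-\frac{r^2}{s_+(1+s_+)^2}.$$
We can therefore choose $\nu\in(0,1)$, depending only on $r$ and $s_+$, such that $h(w)m(w)^{-\nu}\le1$ for all $w\ge0$ and $s\le s_+$. By (4.2),
$$\frac{a_n^{2-\nu}}{b_n}=\frac{A_n^{2-\nu}}{B_n}\,h(w_n)\,m(w_n)^{-\nu}.$$
Jensen's inequality and backward induction give $A_n^{2-\nu}\le B_n$ and $a_n^{2-\nu}\le b_n$. The first of these says that
$$(A_n/B_n)^\nu\,p_n^{1-\nu}\le1.\tag{B.3}$$

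Set
$$\delta:=\frac r{4s_+},\qquad\bar y:=\max\big(1,\bar g\,\delta^{-(1-\nu)/\nu}\big),\qquad\Delta^*:=\frac{(1+s_+)\bar y}{\delta}.$$
Let $\Delta_-\ge\Delta^*$ and suppose $y_{n+1}\le\bar y$. On $\{p_n>\delta\}$, (B.3) and (A.2) give $y_n\le\bar y$. On $\{p_n\le\delta\}$ we have $w_n\le(1+s)u_n+p_n\le2\delta$, so $g(w_n)\le1+r/2$ and
$$y_n\le\frac{1+r/2}{1+r}\,\|y_{n+1}\|.\tag{B.4}$$
Thus $y_n\le\bar y$ for all $n$. By Lemma A.3, $p_n\le\delta$ almost surely once $k$ exceeds a constant. From then on (B.4) applies, so $y_n\le Ce^{-ck}$.

*Step 3: the rate.* In both cases Lemma A.3 now gives $w_n\le(1+s_+)u_n+p_n\le Ce^{-ck}$, which is summable in $k$. By (A.2) and Lemma A.1,
$$\|y_n\|\le\frac{1+s_+\|w_n\|}{R}\,\|y_{n+1}\|,\qquad\|q_n\|\le\frac{(1+s_+\|w_n\|)^2}{1+s_-}\,\|q_{n+1}\|.$$
Hence $y_n\le CR^{-k}$ and $q_n\le C(1+s_-)^{-k}$. The same bounds hold for $u_n$ and $p_n$ respectively, which proves the upper bound on $w_n$.

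For $s_n\equiv s$, put $\hat a_n:=a_n((1+s)/R)^k$ and $\hat b_n:=b_n((1+s)/R^2)^k$. Then
$$\hat a_n=(1+sw_n)\,\mathbb E_n[\hat a_{n+1}],\qquad\hat b_n=(1+sw_n^2)\,\mathbb E_n[\hat b_{n+1}],\tag{B.5}$$
so both lie in $[1,C]$. Moreover,
$$u_n=t_nR^{-k}\,\frac{\mathbb E_n[\hat a_{n+1}]}{\mathbb E_n[\hat b_{n+1}]},\qquad p_n=(1+s)^{1-k}\,\frac{\mathbb E_n[\hat a_{n+1}]^2}{\mathbb E_n[\hat b_{n+1}]}.\tag{B.6}$$
By (A.1), $w_n\ge u_n+p_n/(1+s)\ge ce_k$. ∎

We prove Proposition 4.5 next, because Theorem 4.4(c) uses it.

**Proof of Proposition 4.5.** By backward induction, $A_n$ and $B_n$ are deterministic and depend only on $k$. Put
$$v_k:=\frac{\mathbb E[t^2]}{\mathbb E[t]}\,\frac{A_n}{RB_n},\qquad\text{so that}\qquad u_n=v_k\,\frac{\mathbb E[t]}{\mathbb E[t^2]}\,t_n.$$
By Lemmas A.2 and A.3 and (A.1), the sequence $v_k$ is bounded and $|w_n-u_n|\le Ce^{-ck}$. From (4.2),
$$v_{k+1}=\frac{v_k}R\,\frac{1+s\mathbb E[w_n]}{1+s\mathbb E[w_n^2]}=f(v_k)+O(e^{-ck}),\tag{B.7}$$
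where $f:=F/R$ is computed with $s'$ in place of $s$. The fixed points of $f$ are $0$ and, if $s'\ge4rR$, the points $w_\pm(s')$.

Let $x>0$ be any other point. The properties of $F$ give two possibilities.

- If $f(x)<x$, then $\sup_{[0,x]}f<x$. By (B.7), for all large $k$, $v_k\le x$ implies $v_{k+1}<x$.
- If $f(x)>x$, then $x<1$ and $\inf_{[x,\infty)}f=f(x)>x$. For all large $k$, $v_k\ge x$ implies $v_{k+1}>x$.

In neither case can $x$ lie strictly between $\liminf v_k$ and $\limsup v_k$. Since $f$ has finitely many fixed points, $v_k$ converges. By (B.7), its limit is a fixed point of $f$. ∎

**Proof of Theorem 4.4.**

*(a)* For a profile, $A_n/B_n=y^{(k-1)}$ and $p_n=q^{(k-1)}$, and $q^{(k)}$ is nonincreasing in $k$. Take $\Delta^{(k)}=1$ for $k\le k_0$, where Lemma A.3 lets us choose $k_0$ with $q^{(k_0)}\le w_+/2$. For $k>k_0$ define recursively
$$u^{(k)}:=w_+-q^{(k-1)}\frac{1+sw_+}{1+s}\in[w_+/2,\,w_+],\qquad\Delta^{(k)}:=\frac{y^{(k-1)}}{Ru^{(k)}}.$$
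Then $w^{(k)}=w_+$ by (A.1). Since $g(w_+)=R$, we have $y^{(k)}=y^{(k_0)}$. So $\Delta^{(k)}$ is bounded above and away from zero, and it is a profile.

For any profile, $\limsup_kw^{(k)}$ belongs to $\{0\}\cup[w_-,\infty)$. Indeed, if it is less than $w_-$, then $g(w^{(k)})/R$ is eventually bounded by a number below one. Then $y^{(k)}\to0$, and together with $q^{(k)}\to0$ this gives $w^{(k)}\to0$.

Now join the constant profile $\Delta^*$ to the profile just constructed by a line segment. The upper limit is $0$ at one end, by Theorem 4.3, and $w_+$ at the other. The segment therefore contains arbitrarily close pairs for which one upper limit is $0$ and the other is at least $w_-$.

*(b)* Put $\underline y:=R\Delta_+\underline w=\Delta_-(Rw_+-1+\varepsilon)>0$. If $w_n>w_+$, then $F(w_n)\ge F(w_+)=Rw_+$, so (A.2) and Lemma A.1 give $y_n\ge\underline y$. This applies at $n=T-1$, where $p_n=1$ and hence $w_n>1>\underline w$.

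Suppose $y_{n+1}\ge\underline y$. Then $w_n\ge u_n\ge\underline w\ge w_-$. Where $w_n\le w_+$, we have $g(w_n)\ge R$ and so $y_n\ge A_n/B_n\ge\underline y$. Where $w_n>w_+$, the preceding argument applies. This completes the induction.

*(c)* By Proposition 4.5, $u^{(k)}$ and $w^{(k)}$ have a common limit in $\{0,w_-,w_+\}$. By Theorem 4.3, it is $0$ for $\Delta\ge\Delta^*$.

As $k$ increases by one, the pair $(u,p)$ is mapped to $(u',p')=(ug(w)/R,\;ph(w))$. We claim that the region
$$u+p\le1,\qquad p\le\tfrac1{20},\qquad z:=u-p-\tfrac1{2R}\ge0\tag{B.8}$$
is invariant. In this region (A.1) gives $w\le1$ and then $u\le w\le u+p$. Hence $p'\le p$ and $u'+p'\le Ru'+p'=F(w)\le1$.

For the third inequality, let $x:=w-1/(2R)$. Then $0\le x\le\min(1,z+2p)$ and $z\le1$. Since $s\ge4rR$,
$$\frac{g(w)}R-1=\frac{s/(4R)-r-Rsx^2}{R(1+sw^2)}\ge-\frac{sx^2}{1+sw^2}.$$
Therefore
$$z'\ge z+\frac s{1+sw^2}\Big[\frac{p(1-w)^2}{1+s}-ux^2\Big].$$
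From $1-w\ge\frac25-z$ we get $(1-w)^2\ge\frac4{25}-\frac45z$. The first term in the bracket is thus at least $0.15p-z$. From $u\le\frac{11}{20}+z$ and $x^2\le\min\big(1,\frac15p+\frac65z\big)$ we get $ux^2\le0.11p+2z$. The bracket is at least $-3z$, so $z'\ge(1-3s)z\ge0$. This proves invariance.

As $\Delta\downarrow0$,
$$\big(u^{(2)},p^{(2)}\big)\to\Big(\frac1{R(1+s)},\ \frac s{1+s}\Big).$$
Since $s\le1/20$ and $0<r\le1/80$, this point satisfies all three inequalities in (B.8) strictly. For small $\Delta$, the limit of $w^{(k)}$ is therefore at least $1/(2R)=(w_-+w_+)/2$. It must equal $w_+$.

Finally let $s>4rR$, and pick $x_0\in(0,w_-)$ and $x_1\in(w_-,w_+)$. The error in (B.7) is uniform for $\Delta$ in a compact interval. On such an interval there is a $k_1$ such that the limit is $0$ exactly when $v_k<x_0$ for some $k\ge k_1$, and is $w_+$ exactly when $v_k>x_1$ for some $k\ge k_1$. Each $v_k$ is continuous in $\Delta$. The two corresponding sets of $\Delta$ are therefore open, and they are disjoint and nonempty. They cannot cover $(0,\infty)$, so some $\Delta$ has limit $w_-$. ∎

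## C Proofs of Results in Section 5

**Proof of Theorem 5.1.** Under (I), Lemma A.2 gives
$$\frac{b_n}{R^{2k}}=\frac{q_n}{(R^ky_n)^2}\le Cq_n.$$
Lemma A.3 then proves (a), and also (b) under (I).

Now assume (C) and $r>0$. We work in discounted units, replacing $G_{n+1},a_n,b_n,t_n$ by $G_{n+1}/R$, $a_n/R^k$, $b_n/R^{2k}$, $t_n/R^k$. This leaves (B.2) and $q_n$ unchanged. Define $\nu>0$ by $1/(1+\nu)=1-\varepsilon/2$, and let
$$m_n:=\operatorname{ess\,inf}\frac{a_n}{b_n^{1+\nu}},\qquad\text{so that } m_T=1.$$
Fix $n$ and assume $m_{n+1}>0$. Write $a,b,Z,D$ for $a_{n+1},b_{n+1},Z_{n+1},D_{n+1}$.

*Step 1: the pricing density.* By (C), given $\mathcal F_n$, the variable $D$ is the only function of $Z$ that has mean one and is orthogonal to $Z$. Its values are the barycentric coordinates of the origin divided by the transition probabilities, so $0<D\le1/\rho$. On $(0,1/\rho]$ we have $x\log x-x+1\ge\rho(x-1)^2/2$. By (B.1),
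$$\mathbb E_n[D\log D]\ge c_0:=\rho s_-/2.$$

*Step 2: the return with the least weighted second moment.* Let $G^0$ minimize $\mathbb E_n[bG^2]$ over discounted one-period portfolio returns. Then $\mathbb E_n[bG^0Z]=0$, and
$$\ell:=\mathbb E_n[b(G^0)^2]=\mathbb E_n[bG^0]>0.$$
Let $\bar a,\bar b$ be the conditional expectations of $a,b$ given $\mathcal F_n$ and $Z$. The uniqueness in Step 1 gives $\bar bG^0=\ell D$. By Jensen's inequality under the density $D$,
$$1=\mathbb E_n[DG^0]=\ell\,\mathbb E_n[D^2/\bar b]\ge\ell\exp\big(c_0-\mathbb E_n[D\log\bar b]\big).$$
Jensen's inequality also gives $\bar a\ge m_{n+1}\bar b^{1+\nu}$. Therefore
$$a^0:=\mathbb E_n[aG^0]=\ell\,\mathbb E_n[D\bar a/\bar b]\ge m_{n+1}\,\ell\,\mathbb E_n[D\bar b^\nu]\ge m_{n+1}e^{\nu c_0}\ell^{1+\nu}.\tag{C.1}$$

*Step 3: the equilibrium return.* Let $H$ be the linear function of $Z$ with $\mathbb E_n[bHZ]=\mathbb E_n[aZ]$, and put $\eta:=\mathbb E_n[bH^2]=\mathbb E_n[aH]$. Since $a^2\le b$, Cauchy–Schwarz gives $\eta\le1$. With $\kappa:=t_n+a_n$, condition (B.2) says that $G_{n+1}=G^0+\kappa H$. Hence
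$$a_n=a^0+\kappa\eta,\qquad b_n=\ell+\kappa^2\eta.$$
Since $\kappa(1-\eta)=t_n+a^0>0$, both $\kappa$ and $a_n$ are positive. Put $\delta:=\kappa^2\eta/b_n\in[0,1)$ and $\zeta:=\kappa a_n/b_n>0$. Then
$$\frac\ell{b_n}=1-\delta,\qquad\frac{a^0}{a_n}=1-\frac\delta\zeta.$$

On $\{\zeta\le1/(1+\nu)\}$, Bernoulli's inequality gives $1-\delta/\zeta\le(1-\delta)^{1+\nu}$. By (C.1),
$$\frac{a_n}{b_n^{1+\nu}}\ge\frac{a^0}{\ell^{1+\nu}}\ge e^{\nu c_0}m_{n+1}.$$
On the complementary event, Lemma A.1 gives $t_na_n/b_n=\zeta-q_n>\varepsilon/2$. In discounted units $t_n\le R^{-k}/\Delta_-$, and $b_n\le(a_n/b_n)^{-2}$ because $q_n\le1$. Thus
$$\frac{a_n}{b_n^{1+\nu}}\ge\Big(\frac{a_n}{b_n}\Big)^{1+2\nu}\ge\Big(\frac{\varepsilon\Delta_-R^k}2\Big)^{1+2\nu}.$$

We have shown that
$$m_n\ge\min\Big(e^{\nu c_0}m_{n+1},\ \big(\varepsilon\Delta_-R^k/2\big)^{1+2\nu}\Big).$$
Since $R>1$, induction gives $m_n\ge ce^{ck}$. Finally, $a_n\le\sqrt{b_n}$ implies $b_n^{1/2+\nu}\le1/m_n$, which proves (b). ∎

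**Proof of Corollary 5.2.** *(a)* Let $\bar\phi:=\max\phi$. At least $m:=\lfloor(T-1)/\bar\phi\rfloor$ new reports arrive by date $T-1$. The increments are Gaussian and the set of levels is finite, so each report differs from the previous one with conditional probability at least some $\lambda>0$.

At reporting times $\Delta_n=\gamma_n$. By Cauchy–Schwarz, each change of level contributes at least
$$v_0:=\bar\phi^{-1}\min_{\gamma\ne\gamma'}\big(\log(\gamma/\gamma')\big)^2>0$$
to $V_{0,T}$. Hence $\mathbb E[e^{-cV_{0,T}}]\le(1-\lambda+\lambda e^{-cv_0})^m$, and Theorem 5.1(a) applies.

*(b)* Here $\Delta_n$ is constant and $w_{T-1}>1$. If $w_{n+1}>1$, then by (A.2),
$$u_n+p_n=t_{n+1}y_{n+1}+q_{n+1}=F(w_{n+1})>1.$$
So $w_n>1$ by (A.1). Formula (4.2) then gives $a_0>1$. ∎

**Proof of Proposition 5.4.** *(a)* Since $\hat a_n$ and $\hat b_n$ are bounded, both $a_n/R^k$ and $b_n/R^{2k}$ are at most $C(1+s)^{-k}$. For large $k$ the numerator is therefore at most $-R^k/2$. The denominator is positive by Lemma A.1 and at most $CR^k(1+s)^{-k/2}$.

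*(b)* Let $d_n:=|\hat a_n-\hat a_n'|+|\hat b_n-\hat b_n'|$. The map $(u,p)\mapsto w$ in (4.1) is Lipschitz for bounded $u$ and $p\in[0,1]$. All hatted variables lie in $[1,C]$, so (B.6) gives
$$|w_n-w_n'|\le CR^{-k}|\Delta_n-\Delta_n'|+Ce_k\,\mathbb E_n[d_{n+1}].\tag{C.2}$$
By (B.5), (C.2) and $w_n\le Ce_k$,
$$d_n\le(1+Ce_k)\,\mathbb E_n[d_{n+1}]+CR^{-k}|\Delta_n-\Delta_n'|.$$
Since $d_T=0$ and $\sum_ke_k<\infty$, iteration yields
$$d_n\le C\sum_{j=n}^{T-1}R^{-(T-j)}\,\mathbb E_n|\Delta_j-\Delta_j'|.$$
Substituting this bound at date $n+1$ into (C.2) completes the proof. ∎
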